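\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{paralist}
\usepackage{hyperref}
\newtheorem{observation}{Observation}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\trim}{\operatorname{trim}}

\begin{document}

\title{Simultaneous $(1-1/e)$-Core and $(1-\epsilon)$-Nash Stability in Hedonic Expertise Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Simultaneous Core and Nash Stability in Hedonic Expertise Games}
\institute{}
\maketitle

\begin{abstract}
In a hedonic expertise game, agents form teams of bounded size, and all members of a team receive the same utility, which is a monotone submodular function of the team. Caskurlu, Kizilkaya and Ozen proved that a Nash stable, core stable and Pareto optimal partition always exists. They also showed that core stability alone can be approximated in polynomial time within a factor of $1-\frac1e$, and within no better constant unless $\mathsf{P}=\mathsf{NP}$. We show that this factor can be attained together with almost exact Nash stability. For every fixed $\epsilon>0$, we find in deterministic polynomial time one partition that is $(1-\frac1e)$-approximate core stable, $(1-\frac1e)$-approximate Pareto optimal and $(1-\epsilon)$-approximate Nash stable. The algorithm works for every normalized monotone submodular joint utility given by a value oracle. We also show that finding an exactly Nash stable partition is $\mathsf{PLS}$-complete when expertise levels are written in binary. Hence, unless all of $\mathsf{PLS}$ is solvable in polynomial time, constant factors $\alpha$ for core stability and $\gamma$ for Nash stability are jointly achievable in polynomial time if and only if $\alpha\le 1-\frac1e$ and $\gamma<1$.
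\end{abstract}

\section{Introduction}

Hedonic games \cite{DG} describe how agents split into groups when each agent cares only about who is in her own group. \emph{Hedonic expertise games} (HEGs), introduced by Caskurlu, Kizilkaya and Ozen \cite{CKO}, apply this framework to team formation. As an illustration, consider a hackathon that calls for the skills \texttt{(design, coding, testing)}, in which Ada has levels \texttt{(3, 1, 2)} and Ben has levels \texttt{(1, 3, 2)}. In each skill a team is as good as its best member, so together they score $3+3+2=8$. This score is the utility of each of them. No team may have more than $\kappa$ members.

The organizer of such an event faces two kinds of objections. One participant may want to take a free seat in another team, or several participants may want to start a team of their own. Nash stability rules out the first kind, and core stability rules out the second.

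HEGs are \emph{hedonic games with common ranking property} (HGCRP), so they always have core stable partitions \cite{FS}. Their joint utility is also monotone and submodular. For all such games, called \emph{monotone submodular HGCRP}, it is shown in \cite{CKO} that some partition is Nash stable, core stable and Pareto optimal at once. The algorithms of \cite{CKO}, however, treat the concepts separately. The main theorem there states that repeated use of the greedy algorithm gives a $(1-\frac1e)$-approximate core stable partition of an HEG, and that no better constant is possible unless $\mathsf{P}=\mathsf{NP}$. A different procedure finds a Nash stable partition when the levels are integers bounded by a constant, but it comes with no core guarantee. The complexity of Nash stability for general levels is not settled there.

The two procedures do not combine in an evident way. In the greedy partition, one agent may be able to multiply her utility by almost $\frac{e}{e-1}\approx1.58$ by moving alone (Example~\ref{ex:greedy}). If she is allowed to move, the teammates she abandons may lose utility and join a blocking coalition. Forming that coalition damages up to $\kappa$ further teams, and so on. The lexicographic potential of \cite{CKO} shows that this process ends, but it gives no polynomial bound. We avoid the process by building teams that are prepared in advance for departures.

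Among other related results, Caskurlu and Kizilkaya \cite{CK} compute a core stable and individually stable partition of an HGCRP in time polynomial in an explicit list of coalitions. For HEGs this list can be exponentially long. Filmus, Schwartz and Smal \cite{FSS} go beyond $1-\frac1e$ for choosing one set when $\kappa$ is a constant fraction of the ground set, but they do not consider stability. Nash stability is $\mathsf{PLS}$-complete in symmetric additively separable games \cite{GS}, and it has also been studied in hedonic skill games \cite{GM}. In both of these models teammates may have different utilities. To our knowledge, the greedy algorithm of \cite{CKO} has remained the best polynomial-time result on achieving both kinds of stability in HEGs.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Core factor & Nash factor & Complexity in HEGs\\ \hline
$1-1/e$ & $1-1/e$ (implied) & polynomial \cite{CKO}\\
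no guarantee & $1$ & polynomial for bounded integer levels \cite{CKO}\\
$1-1/e+\epsilon$ & any & $\mathsf{NP}$-hard \cite{CKO}\\ \hline
$1-1/e$ & $1-\epsilon$ & polynomial (Theorem~\ref{thm:main})\\
any & $1$ & $\mathsf{PLS}$-hard for levels in binary (Theorem~\ref{thm:pls})
\end{tabular}
\medskip
\caption{Finding one partition with both guarantees, for a constant $\epsilon>0$.}
\label{tab:results}
\end{table}

\noindent\textbf{Contributions and Organization}
In Section~\ref{sec:model}, we give the definitions and the facts on greedy algorithms that we need.

In Section~\ref{sec:teams}, we construct a coalition that is approximately optimal and that stays approximately optimal, for a smaller pool of agents, after certain members leave. We borrow three ideas from work on robust submodular maximization by Orlin, Schulz and Udwani \cite{OSU} (see also \cite{BMSC}). A few valuable elements create slack in the greedy bound, such elements can be ignored during a first greedy phase, and disjoint greedy buckets protect against deletions. We also use partial enumeration as in Nemhauser and Wolsey \cite{NW}. Unlike in \cite{OSU}, we have to meet two different benchmarks with no loss in the factor $1-\frac1e$.

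In Section~\ref{sec:main}, we prove our main result. For every fixed $\epsilon>0$ and every monotone submodular HGCRP given by a value oracle, a partition that is $(1-\frac1e)$-approximate core stable and $(1-\epsilon)$-approximate Nash stable can be found in polynomial time. It is also $(1-\frac1e)$-approximate Pareto optimal. The degree of the polynomial depends on $\epsilon$.

In Section~\ref{sec:pls}, we prove that exact Nash stability is $\mathsf{PLS}$-complete in HEGs with levels written in binary. Unless all of $\mathsf{PLS}$ is solvable in polynomial time, this determines which pairs of constant factors are achievable (Table~\ref{tab:results}).

In Section~\ref{sec:end}, we state the questions that remain open.

\section{Model and Background}
\label{sec:model}

A \emph{monotone submodular HGCRP} instance is a triple $(N,U,\kappa)$. Here $N$ is a set of $n$ agents, $\kappa$ is a positive integer, and the \emph{joint utility} $U:2^N\to\mathbb{R}_{\ge0}$ is monotone and submodular with $U(\emptyset)=0$. A \emph{coalition} is a nonempty set of at most $\kappa$ agents, and it is \emph{full} if it has exactly $\kappa$. A \emph{partition} $\pi$ always means a partition of $N$ into coalitions. Agent $i$ belongs to the coalition $\pi(i)$ and has utility $u_i(\pi)=U(\pi(i))$. We access $U$ through a value oracle, and running times count oracle calls and arithmetic operations.

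An \emph{HEG} is the special case given by a set $S$ of skills and levels $e_i(s)\ge0$, where $U(C)=\sum_{s\in S}\max_{i\in C}e_i(s)$. For HEGs we take the levels to be rationals written in binary, and polynomial time has its usual meaning.

We write $X+j$ for $X\cup\{j\}$ and $X-j$ for $X\setminus\{j\}$. For a set function $f$, we write $f(j)$ for $f(\{j\})$ and $f(X\mid A)$ for $f(A\cup X)-f(A)$. An \emph{$f$-greedy step} in a ground set $E$ adds to the current set $A$ an element $x\in E\setminus A$ that maximizes $f(x\mid A)$, with ties broken by a fixed order. Unless stated otherwise, greedy runs start from $\emptyset$ and use $f=U$. The following standard facts are proved in the appendix.

\begin{observation}\label{obs:greedy}
Let $f$ be monotone and submodular on $E$.
\begin{compactitem}
\item[(a)] For $A\subsetneq E$ and $O\subseteq E$, we have $f(O)\le f(A)+|O\setminus A|\cdot\max_{x\in E\setminus A}f(x\mid A)$.
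\item[(b)] Suppose that $f(\emptyset)=0$, and let $P$ consist of the first $p\ge1$ $f$-greedy picks in a set $X\subseteq E$. Then $f(x\mid P)\le f(P)/p$ for all $x\in X$, and $f(P)\ge\frac{p}{|X|}f(X)$.
\end{compactitem}
\end{observation}

For $R\subseteq N$, let $\opt(R)=\max\{U(O):O\subseteq R,\ |O|\le\kappa\}$, and let $\gr(R)$ be the joint utility of the first $\min\{\kappa,|R|\}$ greedy picks in $R$. Nemhauser, Wolsey and Fisher \cite{NWF} proved that
\begin{equation}\label{eq:nwf}
(1-\tfrac1e)\opt(R)\le\gr(R)\le\opt(R).
\end{equation}

\subsection{Stability \& Optimality}

Let $\alpha,\gamma\in(0,1]$.

\medskip
\begin{compactitem}
\item A partition $\pi$ is \emph{$\gamma$-approximate Nash stable} ($\gamma$-NS) if $u_i(\pi)\ge\gamma\,U(C+i)$ for every agent $i$ and every $C\in\pi$ that is not full.
\item A partition $\pi$ is \emph{$\alpha$-approximate core stable} ($\alpha$-CS) if every coalition $O$ has a member $i$ with $u_i(\pi)\ge\alpha\,U(O)$.
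\item A partition $\pi$ is \emph{$\alpha$-approximate Pareto optimal} ($\alpha$-PO) if no partition $\pi'$ satisfies $\alpha\,u_i(\pi')\ge u_i(\pi)$ for all $i$ with at least one strict inequality.
\end{compactitem}
\medskip

The factor $1$ gives the exact concepts NS, CS and PO. By monotonicity, no agent gains by leaving to be alone. The definition of $\alpha$-CS is that of \cite{CKO}. Our Pareto guarantee will follow from our core guarantee.

\begin{observation}\label{obs:po}
An $\alpha$-CS partition is $\alpha'$-PO whenever $0<\alpha'<\alpha$.
\end{observation}

\begin{proof}
Let $\pi$ be $\alpha$-CS, and suppose that $\alpha'u_i(\pi')>u_i(\pi)$ for some $i$. Then $U(\pi'(i))>0$, so some $j\in\pi'(i)$ has $u_j(\pi)\ge\alpha\,U(\pi'(i))>\alpha'u_j(\pi')$. \qed
\end{proof}

An $\alpha$-CS partition is also $\alpha$-NS whenever the coalition with a free seat is no better than the others and its own members would not be the ones to refuse; for the repeated greedy algorithm of \cite{CKO}, the Nash factor $1-\frac1e$ follows directly from \eqref{eq:nwf}, since the leftover agents are available whenever a full coalition is formed. That algorithm guarantees no better constant.

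\begin{example}\label{ex:greedy}
Let $\kappa\ge2$ and $\rho=1-1/\kappa$. The skills are the cells of a grid with $\kappa$ rows and $\kappa+1$ columns. A cell in column $b\le\kappa$ has weight $\rho^{b-1}/\kappa^2$, and a cell in the last column has weight $\rho^\kappa/\kappa$. There is one agent for each of the first $\kappa$ columns and each of the first $\kappa-1$ rows. An agent's level equals the weight in her own cells and is $0$ elsewhere.

Once columns $1,\dots,b-1$ are picked, column $b$ and every row offer the same gain $\rho^{b-1}/\kappa$. So the greedy algorithm may pick all columns, with joint utility $1-\rho^\kappa$. The rows are left over, with joint utility $\rho$ and one free seat. This partition is not $\gamma$-NS for $\gamma>(1-\rho^\kappa)/\rho$, and this ratio tends to $1-\frac1e$.
\end{example}

\section{Forming Coalitions that Withstand Departures}
\label{sec:teams}

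In this section and the next, we fix an integer $m\ge5$ and set
\[
w=72m,\qquad p=72m^2,\qquad B=p(m+1)(w+1),\qquad t=48m(B+m+1).
\]
Thus $B=O(m^4)$ and $t=O(m^5)$. Small values of $\kappa$ will be handled by exhaustive search, so all lemmas in these two sections assume
\begin{equation}\label{eq:large}
n\ge\kappa\ge96mt.
\end{equation}
We put $\rho=1-1/\kappa$ and $\alpha=1-\rho^{\kappa+m}$. Since $\rho^\kappa<1/e\le\rho^{\kappa-1}$ and, by \eqref{eq:large}, $\rho^{m+1}\ge0.99$, we have $1-\frac1e<\alpha\le0.64$.

We first record what is gained by starting the greedy algorithm from a good seed. This is the partial enumeration argument of \cite{NW}.

\begin{lemma}\label{lem:seed}
Let $f$ be monotone and submodular on $E$, with $f(\emptyset)=0$ and $|E|\ge t$, and let $F=\max\{f(O):|O|\le\kappa\}$. There is a set $T\subseteq E$ of size $t$ such that the sets $T=A_t\subset A_{t+1}\subset\cdots$ obtained by $f$-greedy steps satisfy
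\[
F-f(A_i)\le F\rho^{\,i+(i-t)t/\kappa}\qquad\text{for }t\le i\le\min\{\kappa,|E|\}.
\]
\end{lemma}

\begin{proof}
Take $O$ with $f(O)=F$ and $t\le|O|\le\kappa$, and let $T$ consist of the first $t$ $f$-greedy picks in $O$. By Observation~\ref{obs:greedy}(b), $F-f(T)\le(1-t/\kappa)F\le\rho^tF$. As $|O\setminus A_i|\le\kappa-t$, Observation~\ref{obs:greedy}(a) shows that each later step multiplies $F-f(A_i)$ by at most
\[
1-\frac1{\kappa-t}\le\rho^{\kappa/(\kappa-t)}\le\rho^{1+t/\kappa},
\]
where the first inequality is Bernoulli's. \qed
\end{proof}

The next lemma builds one set that works both with and without a small group $K$. With $K$ it competes against all of $R$, and without $K$ it competes against $R\setminus K$.

\begin{lemma}\label{lem:two}
Let $R\subseteq N$ with $|R|\ge\kappa$, and let $K,Q\subseteq R$ be disjoint with $|K\cup Q|\le B$. Suppose that $K=\emptyset$ or $U(K)\ge\opt(R)/(12m)$. In time $n^{O(t)}$ we can find a set $A\subseteq R\setminus(K\cup Q)$ of size $\kappa-B$ such that
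\begin{align}
U(K\cup Q\cup A)&\ge\alpha\opt(R),\label{eq:with}\\
U(Q\cup A)&\ge\alpha\opt(R\setminus K)+(1-\alpha)U(Q).\label{eq:without}
\end{align}
\end{lemma}

\begin{proof}
Let $k=\kappa-B$ and $E=R\setminus(K\cup Q)$, so $|E|\ge k$. On $E$ define the monotone submodular functions
\[
f(A)=U(A\mid Q),\qquad g(A)=U(K\cup Q\cup A).
\]
We have $f\le g$, and by submodularity every marginal value of $f$ is at least the corresponding marginal value of $g$. Let $F$ and $A_t\subset A_{t+1}\subset\cdots$ be as in Lemma~\ref{lem:seed}. Since $F\ge\opt(R\setminus K)-U(Q)$, the inequality $f(A)\ge\alpha F$ implies \eqref{eq:without}.

Let $i_0=\lceil t+\kappa/(48m)\rceil$. By \eqref{eq:large},
\begin{equation}\label{eq:i0}
i_0+B+m\le2t+\frac{\kappa}{48m}\le\frac{\kappa}{24m}.
\end{equation}
In particular, $i_0\le k$ and $k-t\ge0.9\kappa$. For $i\ge i_0$ we have $(i-t)t/\kappa\ge B+m+1$, and hence
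\begin{equation}\label{eq:ahead}
F-f(A_i)\le F\rho^{\,i+B+m+1}\qquad\text{for }i_0\le i\le k.
\end{equation}

If $K=\emptyset$, we extend every $t$-subset of $E$ to size $k$ by $f$-greedy steps and return the best result. By \eqref{eq:ahead} it satisfies \eqref{eq:without}, which in this case implies \eqref{eq:with}. From now on, assume $U(K)\ge\opt(R)/(12m)$.

\paragraph{The candidates.}
For every $t$-subset $T$ of $E$ and every $\tau\in\{t,\dots,k\}$, extend $T$ to size $\tau$ by $f$-greedy steps and then to size $k$ by $g$-greedy steps. Call the result $A(T,\tau)$. Let $\Gamma$ be the minimum of
\[
g(A)+\kappa\max_{x\in E\setminus A}g(x\mid A)
\]
over all sets $A$ from which a $g$-greedy step is taken in any of these runs. By Observation~\ref{obs:greedy}(a), $\Gamma\ge g(O)$ for every $O\subseteq E$ with $|O|\le\kappa$. So $\Gamma\ge\opt(R)$ and $\Gamma\ge F$. By the definition of $\Gamma$, each $g$-greedy step multiplies the gap $\Gamma-g(A)$ by at most $\rho$.

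Among the candidates with $g(A)\ge\alpha\Gamma$, we return one that maximizes $f$. It remains to show that some candidate has both $g(A)\ge\alpha\Gamma$ and $f(A)\ge\alpha F$.

\paragraph{The switching time.}
A candidate $A$ with $\tau=t$ takes at least $0.9\kappa$ $g$-greedy steps, and $|K\cup Q\cup A|\le\kappa$. Therefore $\opt(R)\ge g(A)\ge(1-e^{-0.9})\Gamma\ge\Gamma/2$. It follows that $g(\emptyset)\ge U(K)\ge\Gamma/(24m)$.

Call an index $i\in\{i_0,\dots,k\}$ \emph{safe} if $\Gamma-g(A_i)\le\Gamma\rho^{\,i+B+m}$. The index $i_0$ is safe, because \eqref{eq:i0} gives $\rho^{\,i_0+B+m}\ge1-\frac1{24m}$. Let $\tau$ be the largest safe index, and let $A=A(A_t,\tau)$. Then
\[
\Gamma-g(A)\le\rho^{k-\tau}\,\Gamma\rho^{\tau+B+m}=(1-\alpha)\Gamma.
\]

If $\tau=k$, then $f(A)\ge\alpha F$ by \eqref{eq:ahead}. Otherwise put $\delta=F\rho^{\tau+B+m+1}$. Since $\tau+1$ is not safe and $\Gamma\ge F$, we have $\Gamma-g(A_\tau)\ge\Gamma-g(A_{\tau+1})\ge\delta$. Consequently,
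\[
f(A)-f(A_\tau)\ge g(A)-g(A_\tau)\ge(1-\rho^{k-\tau})\,\delta.
\]
By \eqref{eq:ahead}, $F-f(A_\tau)\le\delta$. Thus $F-f(A)\le\rho^{k-\tau}\delta=F\rho^{\kappa+m+1}\le(1-\alpha)F$. \qed
\end{proof}

We will spend the surplus $(1-\alpha)U(Q)$ in \eqref{eq:without} on further departures. Only agents of substantial individual value will matter. Call $j\in R$ \emph{heavy in $R$} if $U(j)\ge\gr(R)/(7m)$, and let $H(R)$ be the set of these agents. By \eqref{eq:nwf}, for $j\in R$,
\begin{equation}\label{eq:heavy}
U(j)\ge\frac{\opt(R)}{7m}\ \Longrightarrow\ j\in H(R)\ \Longrightarrow\ U(j)\ge\frac{\opt(R)}{12m}.
\end{equation}

\begin{lemma}\label{lem:robust}
If $|H(R)|>B$, we can find in polynomial time disjoint sets $K,Q\subseteq R$ with $|K\cup Q|=B$, each containing an agent of $H(R)$, such that
\[
U\big((Q\cup A)\setminus X\big)\ge U(Q\cup A)-\frac{\opt(R)}{36m}
\]
for all $A\subseteq R\setminus(K\cup Q)$ and all $X$ with $|X|\le m$.
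\end{lemma}

\begin{proof}
Build $(m+1)(w+1)$ \emph{buckets} one after another. Each consists of the first $p$ picks of a fresh greedy run among the agents of $R$ that are in no earlier bucket. Since $|H(R)|>B$, the first pick of every bucket is heavy. Let $Y_0$ be the union of the first $m+1$ buckets, $Y_1$ the union of the next $m+1$, and so on up to $Y_w$. Let $Q_a=Y_a\cup\dots\cup Y_w$ and $Q_{w+1}=\emptyset$. As $B\le\kappa$,
\[
\sum_{a=1}^{w}U(Y_a\mid Q_{a+1})=U(Q_1)\le\opt(R).
\]
Choose $a\in\{1,\dots,w\}$ with the smallest term, and set $K=Y_0\cup\dots\cup Y_{a-1}$ and $Q=Q_a$.

Given $A$ and $X$, first delete $X\cap Y_a$ from $Q\cup A$. The remaining set contains $Q_{a+1}$, so the loss is at most $U(Y_a\mid Q_{a+1})\le\opt(R)/w$. One of the $m+1$ buckets in $Y_a$, say $P$, is disjoint from $X$. Every agent $x$ that is still to be deleted lies in $Q_{a+1}\cup A$, so she was available when $P$ was built. By Observation~\ref{obs:greedy}(b), deleting her costs at most $U(x\mid P)\le\opt(R)/p$. The total loss is at most $(1/w+m/p)\opt(R)=\opt(R)/(36m)$. \qed
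\end{proof}

Combining the last two lemmas gives the coalitions with which our algorithm starts.

\begin{lemma}\label{lem:team}
Let $R\subseteq N$ with $|R|\ge\kappa$. In time $n^{O(t)}$ we can find disjoint sets $K,G\subseteq R$ with $|K|\le B$ and $|K\cup G|\le\kappa$ such that:
\begin{compactitem}
\item[(i)] $U(K\cup G)\ge\alpha\opt(R)$;
\item[(ii)] if $G\ne\emptyset$, then $U(G\setminus X)\ge\alpha\opt(R\setminus K)\ge\opt(R)/7$ for all $X\subseteq H(R)$ with $|X|\le m$.
\end{compactitem}
\end{lemma}

\begin{proof}
If $|H(R)|\le B$, let $K=H(R)$ and $Q=\emptyset$. Otherwise take $K$ and $Q$ from Lemma~\ref{lem:robust}. In both cases, subadditivity gives $\opt(R)\le U(K)+\opt(R\setminus K)$.

Suppose first that $\gr(R\setminus K)\le U(K)/3$. By \eqref{eq:nwf}, $\opt(R\setminus K)\le1.6\,U(K)/3$. Hence $\alpha\opt(R)\le0.64\,(1+1.6/3)\,U(K)\le U(K)$, and we return $G=\emptyset$.

Otherwise $U(K)\le3\opt(R\setminus K)$, so $\alpha\opt(R\setminus K)\ge\alpha\opt(R)/4\ge\opt(R)/7$. By \eqref{eq:heavy}, Lemma~\ref{lem:two} applies to $K$ and $Q$. We take its set $A$ and return $G=Q\cup A$. Then (i) is \eqref{eq:with}. If $|H(R)|\le B$, then $G$ contains no heavy agent, and (ii) follows from \eqref{eq:without}. If $|H(R)|>B$, then $Q$ contains a heavy agent. As $1-\alpha\ge\frac13$, this gives $(1-\alpha)U(Q)\ge\opt(R)/(36m)$, and (ii) follows from \eqref{eq:without} and Lemma~\ref{lem:robust}. \qed
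\end{proof}

\section{Approximating Core and Nash Stability Simultaneously}
\label{sec:main}

This section proves our main result.

\begin{theorem}\label{thm:main}
Let $m\ge5$ be an integer. In monotone submodular HGCRP given by a value oracle, a partition that is both
\[
\Big(1-\big(1-\tfrac1\kappa\big)^{\kappa+m}\Big)\text{-CS}\qquad\text{and}\qquad\big(1-\tfrac4m\big)\text{-NS}
\]
can be found deterministically in time $n^{O(m^6)}$.
\end{theorem}

Under assumption \eqref{eq:large}, the algorithm has two phases. The first phase fixes, once and for all, a utility level for each agent that suffices for core stability. The second phase lets agents move while respecting these levels.

\paragraph{Phase 1.}
Let $q=\lfloor n/\kappa\rfloor$ and $R_1=N$. For $i=1,\dots,q$, apply Lemma~\ref{lem:team} to $R_i$ to obtain $K_i$ and $G_i$, and let $R_{i+1}=R_i\setminus(K_i\cup G_i)$. This is possible because $|R_i|\ge n-(i-1)\kappa\ge\kappa$. Define the \emph{demand} of agent $j$ by
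\[
d_j=\begin{cases}
\alpha\opt(R_i)&\text{if }j\in K_i,\\
\alpha\opt(R_i\setminus K_i)&\text{if }j\in G_i,\\
\alpha\opt(R_{q+1})&\text{if }j\in R_{q+1}.
\end{cases}
\]
Demands are used only in the analysis. By considering the first of the sets $K_1,G_1,\dots,K_q,G_q,R_{q+1}$ that a coalition meets, we see that
\begin{equation}\label{eq:demand}
\text{every coalition $O$ has a member $j$ with $d_j\ge\alpha\,U(O)$.}
\end{equation}

\paragraph{Phase 2.}
Let $h=\lfloor2\kappa/m\rfloor$. By \eqref{eq:large},
\begin{equation}\label{eq:room}
B+1+\lceil\kappa/m\rceil\le h\qquad\text{and}\qquad B\le\kappa-h.
\end{equation}
For a set $X$ of at most $\kappa$ agents, let $\trim(X)$ consist of the first $\min\{|X|,\kappa-h\}$ greedy picks in $X$. By Observation~\ref{obs:greedy}(b),
\begin{equation}\label{eq:trim}
U(\trim(X))\ge(1-2/m)\,U(X).
\end{equation}

We maintain $q$ pairwise disjoint \emph{teams}, each with at most $\kappa$ members. They need not cover $N$. The \emph{value} of a team is the joint utility of its members, and $\theta$ denotes the smallest value of a team. There are two kinds of teams.

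\medskip
\begin{compactitem}
\item A \emph{host} $(D,W)$ has a \emph{base} $D$ with $|D|\le\kappa-h$ and a set $W$ of \emph{guests} with $|W|\le h$. The two sets may overlap, and its members are $D\cup W$.
\item A \emph{block} is what currently remains of a set $K_i\cup G_i$ with $G_i\ne\emptyset$.
\end{compactitem}
\medskip

Initially, team $i$ is the host $(K_i,K_i)$ if $G_i=\emptyset$, and it is the block $K_i\cup G_i$, called block $i$, otherwise. We then repeat the following round.

\begin{enumerate}
\item Extend each team to a full coalition with arbitrary agents that are in no team. Let $L$ be the set of the $n-q\kappa$ remaining agents. Let $\pi$ consist of these $q$ coalitions and, if it is nonempty, $L$. The teams themselves do not change in this step.

\item If $(1-3/m)\,U(L)>\theta$, perform (A). Otherwise look for an agent $j\notin L$ with $(1-4/m)\,U(L+j)>u_j(\pi)$. If there is none, output $\pi$ and stop. If there is one, let $D=\trim(L+j)$ and perform whichever of (B), (C), (D) applies.
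\begin{compactitem}
\item[(A)] Open a new host $(\trim(L),\emptyset)$.
\item[(B)] If $j$ is in no team, open a new host $(D,\emptyset)$.
\item[(C)] If $j$ is a member of a host, replace its base by $D$ and keep its guests.
\item[(D)] If $j$ is a member of block $i$, whose current member set is $Z$, let $W=(Z\cap K_i)+j$. Remove $W$ from the block and open a new host $(D,W)$, called a \emph{child} of block $i$. If this is its $m$-th child, \emph{dissolve} the block: split its remaining members into $m$ parts of size at most $\lceil\kappa/m\rceil$, one per child, add each part to the guests of its child unless that child has been closed, and delete the block.
\end{compactitem}

\item If there are now $q+1$ teams, \emph{close} (delete) one of smallest value.
\end{enumerate}

The teams stay disjoint. Indeed, $L$ meets no team, and the mover $j$ either was in no team, or belongs to the host being changed, or is removed from her block. The size bounds hold by \eqref{eq:room}, because a host starts with at most $B+1$ guests and later receives at most one part.

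We first show that the rounds make steady progress.

\begin{lemma}\label{lem:progress}
The value $\theta$ never decreases from one round to the next, and the joint utility of the base of a host never decreases. Phase 2 stops after $O(mn^2)$ rounds.
\end{lemma}

\begin{proof}
By \eqref{eq:trim}, the host opened in (A) has value greater than $\frac{m-2}{m-3}\theta\ge(1+\frac1m)\theta$. Similarly, in (B), (C) and (D),
\begin{equation}\label{eq:gain}
U(D)>(1+1/m)\,u_j(\pi).
\end{equation}
Here $u_j(\pi)\ge\theta$, and $u_j(\pi)$ is at least the value of $j$'s team if she has one. This proves the claim on bases.

After Step 2, match the $q$ old teams to distinct current teams as follows. In (A) and (B), match an old team of value $\theta$ to the new host. In (C), match the host of $j$ to its updated version. In (D), match the block to its new child. Match every other team to itself; it can only have gained members. No value decreases under this matching, and one value grows by a factor greater than $1+1/m$, possibly from $0$. If Step 3 closes a team that is used in the matching, use the one unmatched current team instead. Its value is at least as large.

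Following the matchings through all rounds, we obtain $q$ non-decreasing sequences of team values. So $\theta$ never decreases. A positive team value lies in $[U(x),\kappa U(x)]$, where $x$ is the member with the largest $U(x)$. There are at most $n$ such intervals. Hence each sequence grows by a factor greater than $1+1/m$ at most $1+n(1+\log_{1+1/m}\kappa)$ times. The number of rounds is therefore $O(qnm\log\kappa)=O(mn^2)$. \qed
\end{proof}

Call an agent \emph{protected} if she is a guest of a host or a member of a block. The next lemma says that a protected agent has her demand met by her own team, while the demand of any other agent is met by every team.

\begin{lemma}\label{lem:invariant}
At the start of every round the following hold.
\begin{compactitem}
\item[(I1)] Every guest $x$ of a host $(D,W)$ has $d_x\le U(D)$.
\item[(I2)] If block $i$ exists and has member set $Z$, then either it has had no child and $Z=K_i\cup G_i$, or $Z=G_i\setminus X$, where $X\subseteq H(R_i)$ and $|X|$ is at most the number of children it has had. Moreover, $U(Z)\ge\opt(R_i)/7$, and $d_x\le U(Z)$ for all $x\in Z$.
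\item[(I3)] Every unprotected agent $x$ has $d_x\le\theta$.
\end{compactitem}
\end{lemma}

\begin{proof}
An existing block has had fewer than $m$ children. So the last sentence of (I2) follows from the first by Lemma~\ref{lem:team}.

Initially, (I1) holds by Lemma~\ref{lem:team}(i), and (I2) holds by construction. The unprotected agents are those of $R_{q+1}$. Their demand is at most $\alpha\opt(R_i)\le U(K_i\cup G_i)$ for every $i$, which gives (I3). Now consider a round that does not stop, and assume the invariants at the start of this and all earlier rounds.

\paragraph{(I2) holds after Step 2.}
Only (D) changes a block. When (D) is performed, the test for (A) has failed, so $(1-3/m)\,U(L)\le\theta\le u_j(\pi)$. By subadditivity and (I2),
\[
U(j)\ge U(L+j)-U(L)\ge\Big(\frac{m}{m-4}-\frac{m}{m-3}\Big)u_j(\pi)\ge\frac{U(Z)}{m}\ge\frac{\opt(R_i)}{7m}.
\]
Thus $j\in H(R_i)$ by \eqref{eq:heavy}. The block gains a child, and it loses $j$ and whatever it still contains of $K_i$. So it either keeps the required form or is dissolved.

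\paragraph{(I1) holds after Step 2.}
Existing guests keep the property, since the joint utility of a base never decreases. When a block with member set $Z$ opens a child with base $D$, (I2) and \eqref{eq:gain} give $d_x\le U(Z)\le U(D)$ for \emph{all} $x\in Z$. This covers the child's first guests. Blocks never gain members, so it also gives the following fact.
\begin{quote}
$(\ast)$ If $x$ is in a block when it is dissolved, then $d_x$ is at most the joint utility of the base of each of its children, throughout that child's existence.
\end{quote}
By $(\ast)$, (I1) holds for the guests added in a dissolution. Step 3 only deletes a team, so it preserves (I1) and (I2).

\paragraph{(I3) holds after Step 3.}
Since $\theta$ does not decrease, we only need to consider agents who lose protection in this round. This can happen in two ways.

First, the agent's team may be closed. By (I1) or (I2), her demand is at most the value of that team. This value is the smallest among $q+1$ teams, so it is at most the new $\theta$.

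Second, her block may be dissolved and her part assigned to a child that was closed in an earlier round. By $(\ast)$, her demand is at most the value of that child when it was closed. That value is at most $\theta$ at the end of that round, and hence at most the new $\theta$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
If $n\le\kappa$, the grand coalition is CS and NS by monotonicity. So let $n>\kappa$.

Suppose that $\kappa<96mt=O(m^6)$. Following \cite{FS}, we repeatedly remove a full coalition of maximum joint utility, found by exhaustive search, until a set $L$ of fewer than $\kappa$ agents remains. For a coalition $O\not\subseteq L$, the first removed coalition that meets $O$ has joint utility at least $U(O)$. For $O\subseteq L$, we have $U(O)\le U(L)$. So the partition is CS. Taking $O=L+j$ with $j\notin L$ shows that it is NS.

In the remaining case \eqref{eq:large} holds, and we run the two phases. By Lemmas~\ref{lem:team} and~\ref{lem:progress}, this takes time $n^{O(t)}$. Let $\pi$ be the output. Only $L$ can have a free seat, so $\pi$ is $(1-4/m)$-NS by the stopping rule.

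To show that $\pi$ is $\alpha$-CS, let $O$ be a coalition. If $O\subseteq L$, its members have utility $U(L)\ge U(O)$. Otherwise, pick $x\in O\setminus L$, and use \eqref{eq:demand} to pick $j\in O$ with $d_j\ge\alpha\,U(O)$. If $j$ is protected, then $u_j(\pi)\ge d_j$ by (I1) or (I2). If $j$ is unprotected, then $u_x(\pi)\ge\theta\ge d_j$ by (I3), because $\pi(x)$ contains a team. In both cases some member of $O$ has utility at least $\alpha\,U(O)$. \qed
\end{proof}

The core factor in Theorem~\ref{thm:main} is strictly greater than $1-\frac1e$ for every $\kappa$. Taking $m=\lceil4/\epsilon\rceil$ and applying Observation~\ref{obs:po}, we obtain an algorithmic counterpart of the existence theorem of \cite{CKO}.

\begin{corollary}\label{cor:main}
For every fixed $\epsilon\in(0,1)$, a partition that is $(1-\frac1e)$-CS, $(1-\frac1e)$-PO and $(1-\epsilon)$-NS can be found in polynomial time in monotone submodular HGCRP given by a value oracle, and in particular in HEGs.
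\end{corollary}

\section{Intractability of Computing Nash Stable Partitions}
\label{sec:pls}

We now show that exact Nash stability is hard in HEGs, even without any core requirement. We use $2\kappa-1$ agents, so that Nash stability becomes local optimality on an odd Kneser graph. Such graphs were used for lower bounds in fair division by Plaut and Roughgarden \cite{PR}. Goldberg, H{\o}gh and Hollender \cite{GHH} proved that local search on them is $\mathsf{PLS}$-hard for objectives given by circuits. Our objective has to be the joint utility of an explicit HEG, so we reduce directly from the following problem. It is $\mathsf{PLS}$-complete by a theorem of Sch\"affer and Yannakakis \cite{SY}.

\bigskip
$\mathsf{LOCAL}$-$\mathsf{MAX}$-$\mathsf{CUT}$ $=$ \textit{``Given a set $V$ and non-negative integer weights $\omega_{ab}$ on its pairs, written in binary, find $y\in\{-1,1\}^V$ such that $y_a\sum_{b\ne a}\omega_{ab}y_b\le0$ for all $a\in V$.''}
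\bigskip

The condition says that moving one vertex to the other side does not increase the weight of the cut.

\begin{theorem}\label{thm:pls}
In HEGs with levels written in binary, finding a NS partition is $\mathsf{PLS}$-complete. This holds even if $n=2\kappa-1$ and every skill is held by exactly two agents, at the same level.
\end{theorem}

\begin{proof}
For membership we use the imitative moves of \cite{CKO}. Scale the levels to integers. The feasible solutions are the partitions into $\lfloor n/\kappa\rfloor$ full coalitions and a leftover set $L$. The objective is the total joint utility of the full coalitions. If a member $j$ of a full coalition $C$ has $U(L+j)>U(C)$, we complete $L+j$ to a full coalition with members of $C$, and the rest of $C$ becomes the leftover set. This increases the objective, and a solution with no such move is NS.

For hardness, take an instance of $\mathsf{LOCAL}$-$\mathsf{MAX}$-$\mathsf{CUT}$ with $\nu=|V|\ge2$. Create agents $a^{+}$ and $a^{-}$ for each $a\in V$ and one more agent $z$. Let $\kappa=\nu+1$. Define a number $c$ for each pair of agents:

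\medskip
\begin{compactitem}
\item[--] $c(a^\sigma,b^\tau)=\nu\sigma\tau\,\omega_{ab}$ for $a\ne b$ and signs $\sigma,\tau\in\{+1,-1\}$;
\item[--] $c(a^+,a^-)=\nu$ for $a\in V$;
\item[--] $c(z,x)=1$ for every agent $x\ne z$.
\end{compactitem}
\medskip

Let $\Lambda=1+\max|c|$. For each pair $\{x,x'\}$ there is one skill, in which $x$ and $x'$ have level $\Lambda+c(x,x')>0$ and all other agents have level $0$.

Adding an agent to a coalition that is not full strictly increases its joint utility, because she shares a skill with some other agent outside it. If a partition had two coalitions that are not full, a member of the one with the weakly smaller joint utility would therefore gain by joining the other. So a NS partition has the form $\{C,L\}$ with $|C|=\nu+1$ and $|L|=\nu$. Fix such a partition.

Let $c(X)$ be the sum of $c$ over all pairs in $X$. The set $N\setminus X$ misses exactly the skills of the pairs in $X$. Hence $U(N\setminus X)+c(X)$ is the same for all $X$ of size $\nu$, and Nash stability says that
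\begin{equation}\label{eq:ns}
c(C-j)\ge c(L)\qquad\text{for all }j\in C.
\end{equation}

We use $[\cdot]$ for the indicator of a statement. Let $y_a(X)=[a^+\in X]-[a^-\in X]$, let $P(X)$ be the number of $a\in V$ with $a^+,a^-\in X$, and let $\Phi(y)=\sum_{\{a,b\}}\omega_{ab}y_ay_b$. For $|X|=\nu$,
\[
c(X)=\nu\,\Phi(y(X))+\nu P(X)+(\nu-1)[z\in X].
\]
Put $y=y(C)$. Then $y(L)=-y$, so $\Phi(y(L))=\Phi(y)$. Comparing the sizes of $C$ and $L$ gives $P(C)=P(L)+[z\in L]$.

Suppose that $a^+,a^-\in C$ for some $a$, so that $y_a=0$. Removing $a^+$ changes $y_a$ to $-1$, and removing $a^-$ changes it to $1$. Since $\Phi$ is affine in $y_a$, some $j\in\{a^+,a^-\}$ has $\Phi(y(C-j))\le\Phi(y)$. Also $P(C-j)=P(C)-1$. If $z\in C$, this gives $c(C-j)-c(L)\le-\nu+(\nu-1)<0$. If $z\in L$, it gives $c(C-j)-c(L)\le-(\nu-1)<0$. Both contradict \eqref{eq:ns}.

So $P(C)=0$. It follows that $P(L)=0$, that $z\in C$, and that $y\in\{-1,1\}^V$. For $a\in V$, let $j$ be the one of $a^+,a^-$ that lies in $C$. Removing $j$ changes $y_a$ to $0$, so \eqref{eq:ns} gives
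\[
0\le c(C-j)-c(L)=-\nu\,y_a\sum_{b\ne a}\omega_{ab}y_b+\nu-1.
\]
The integer $y_a\sum_{b\ne a}\omega_{ab}y_b$ is thus less than $1$, and so it is at most $0$. Hence $y$ solves the given instance. \qed
\end{proof}

Theorem 4 of \cite{CKO}, which rests on the work of Feige \cite{Feige}, states that for no constant $\alpha>1-\frac1e$ can an $\alpha$-CS partition of an HEG be found in polynomial time, unless $\mathsf{P}=\mathsf{NP}$. If $\mathsf{P}=\mathsf{NP}$, then all of $\mathsf{PLS}$ is solvable in polynomial time. Together with Corollary~\ref{cor:main} and Theorem~\ref{thm:pls}, this gives the following characterization.

\begin{corollary}
Suppose that some problem in $\mathsf{PLS}$ is not solvable in polynomial time, and let $\alpha,\gamma\in(0,1]$ be constants. In HEGs with levels written in binary, a partition that is both $\alpha$-CS and $\gamma$-NS can be found in polynomial time if and only if $\alpha\le1-\frac1e$ and $\gamma<1$.
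\end{corollary}

\section{Concluding Remarks and Future Directions}
\label{sec:end}

We showed that, for every fixed $\epsilon>0$, requiring $(1-\epsilon)$-approximate Nash stability costs nothing in the core factor $1-\frac1e$, whereas exact Nash stability is $\mathsf{PLS}$-complete for levels written in binary. The algorithm uses only monotonicity and submodularity, so it applies to other measures of team quality as well.

Two questions remain open. The first concerns the running time $n^{O(\epsilon^{-6})}$, whose constants we did not try to optimize. Phase 2 needs only $O(n^2/\epsilon)$ rounds. The large exponent comes from enumerating seeds in Lemma~\ref{lem:two} and from exhaustive search for small $\kappa$. We do not know whether time polynomial in both $n$ and $1/\epsilon$ is possible.

The second concerns HEGs with bounded integer levels, to which Theorem~\ref{thm:pls} does not apply. There an exactly NS partition can be found efficiently \cite{CKO}, but we do not know whether one that is also $(1-\frac1e)$-CS can. Since utilities in this case are polynomially bounded integers, a positive answer to the first question would also answer the second.

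\section*{Appendix}

\subsection*{Proof of Observation~\ref{obs:greedy}}

\begin{proof}
(a) By monotonicity and submodularity,
\[
f(O)\le f(A\cup O)\le f(A)+\sum_{x\in O\setminus A}f(x\mid A).
\]

(b) The first bound is trivial for $x\in P$. An element $x\in X\setminus P$ was available in each of the $p$ steps, and by submodularity it then offered a gain of at least $f(x\mid P)$. So every step gained at least this much, and $f(P)\ge p\,f(x\mid P)$. Summing over $X\setminus P$ as in (a) gives $f(X)\le f(P)+(|X|-p)f(P)/p=\frac{|X|}{p}f(P)$. \qed
\end{proof}

\end{document}
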